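# Bayesian Networks Specified Using Existential Restrictions Alone: Two Roles Suffice for Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact inference, without evidence, in relational Bayesian networks that consist of a single chain of existential restrictions. Such networks use no negation, disjunction, or conjunction of concepts. For domain size in unary notation and any fixed assessments, inference is polynomial if at most one binary relation has probability strictly between zero and one, and is #P-hard under Turing reductions otherwise. For domain size in binary notation and assessments given as input, two binary relations suffice for #EXP-hardness, under exponential-time reductions whose oracle calls have polynomial length. If the number of relations is unbounded, one such call is enough.

## Introduction

Cozman and Mauá (2015) classify Bayesian networks by the logical language in which they are specified. In the propositional case they obtain polynomial inference from conjunction and positive evidence. At the other extreme, they show that monadic logic and the description logic $\mathcal{ALC}$ lead to #EXP-hard inference when the domain size $N$ is written in binary. These lower bounds use negation, conjunction and an unbounded vocabulary. One might therefore hope that the tractable case extends to a relational language without those features.

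We show that the extension fails as soon as existential restrictions on two uncertain relations can be nested. Our networks define a single concept such as $\exists a.\exists b.\exists b.\exists a.\top$, and we ask for the probability that one individual belongs to it. Nothing is observed, and with two binary relations the graph over relations has treewidth at most three. We prove three results.

- For unary $N$ and fixed assessments, inference is polynomial with at most one uncertain relation and #P-hard with two or more (Theorem 1).
- For binary $N$ and assessments in the input, two relations give #EXP-hardness, under exponential-time reductions with polynomially long calls (Theorem 2).
- In the latter setting, a single inference suffices if the number of relations is unbounded (Theorem 3).

Earlier lower bounds need a richer language or a structured instance. Cozman and Polastro (2009) treat probabilistic versions of $\mathcal{ALC}$. Cozman and Mauá (2018) recast inference as a threshold decision and obtain PP-completeness for $\mathcal{EL}$ with unary $N$. We know of no published #EXP lower bound even for the whole of $\mathcal{EL}$.

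In database terms, a chain is a path query with self-joins on a symmetric probabilistic database. Beame et al. (2015) prove that symmetric model counting has #P-complete combined complexity for full two-variable logic. They also prove polynomial data complexity for $\gamma$-acyclic queries without self-joins. Amarilli, Monet, and Senellart (2017) prove hardness of path queries on probabilistic graphs, where the graph is part of the input and can encode a hard instance. Our setting supplies no graph. The main task is to make one word single out a rigid structure within random relations, and then test that structure repeatedly.

After fixing notation, we treat unary and then binary domain size. We end with the consequences for lifted inference.

## Basic Concepts

The domain is $\{0,\dots,N-1\}$. A *role* is a binary relation $r$ with a rational assessment $\mathbb P(r(x,y))=\alpha_r$. All ground atoms of all roles are independent, and we call the true ones *edges*. A role is *uncertain* if $0<\alpha_r<1$.

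A nonempty word $w=r_1\cdots r_n$ of roles, with repetitions allowed, specifies the *chain*

$$c_n(x)\Leftrightarrow\exists y:r_n(x,y),\qquad c_i(x)\Leftrightarrow\exists y:r_i(x,y)\wedge c_{i+1}(y)\quad(1\le i<n).$$

The problem is to compute $p_N(w)=\mathbb P(c_1(0))$. Chains belong to the language $\mathsf{EL}$ of Cozman and Mauá (2015), since the definition of $c_n$ can be written with a unary relation of probability one.

Given an interpretation, let $[v]$ be the set of pairs joined by a walk whose edges spell the word $v$. We say that $v$ is *alive* if such a walk starts at $0$, and *dead* otherwise. Thus $p_N(w)$ is the probability that $w$ is alive, and

$$p_N(w)-p_N(wv)=\mathbb P(w\text{ is alive and }wv\text{ is dead}).\tag{1}$$

We use (1) together with the following observation.

**Lemma 1** *Suppose that a relation has a walk with $m$ steps from a set $S$, but no walk with $m+1$ steps from $S$. Then that walk visits $m+1$ distinct elements, none of which lies on a cycle.*

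*Proof.* Otherwise a cycle is reachable from $S$, and there are walks of every length from $S$. □

Hardness for #P refers to polynomial-time Turing reductions. For binary $N$, an answer may be exponentially long, so a reduction needs exponential time to read it. We call a function *#EXP-hard* if every #EXP function can be computed in exponential time with *polynomially long* calls to it. The bound on the calls ensures that an exponential-time algorithm for a #EXP-hard function yields one for all of #EXP.

Adapting the terminology of Cozman and Mauá, we call a problem *#P[1]-equivalent*, or *#EXP[1]-equivalent*, if it is hard for the class and can be solved by one call to a function in the class followed by normalization.

The second condition always holds for chains. Suppose there are $g$ roles whose assessments have common denominator $d$. A nondeterministic machine chooses a number in $\{1,\dots,d\}$ for each ground atom of each role $r$, and makes the atom true when that number is at most $d\alpha_r$. It accepts if $w$ is alive. It has $d^{gN^2}p_N(w)$ accepting computations, and runs in time polynomial in $N$ and the size of the network.

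## Chains: Domain Size in Unary Notation

**Theorem 1** *Fix a finite set of roles and their assessments, and let the input be $w$ and $N$, with $N$ in unary notation. If at most one role is uncertain, computing $p_N(w)$ belongs to* FP. *Otherwise it is #P[1]-equivalent.*

We prove the two parts in turn.

**One uncertain role.** The algorithm does not need the assessments to be fixed.

**Proposition 1** *With at most one uncertain role, $p_N(w)$ can be computed in time polynomial in $N$ and the size of the network.*

*Proof.* If $w$ contains a role of probability zero, the answer is zero. If all its roles have probability one, the answer is one. Otherwise write $w=a^{n_0}u_1a^{n_1}\cdots u_ta^{n_t}$, where $a$ is uncertain and each $u_j$ has probability one. Put $n'=\max(0,n_1,\dots,n_t)$.

Let $H_i$ be the set of elements that start no $a$-walk with $i$ steps. Then $w$ is alive exactly when $0\notin H_{n_0}$ and $|H_{n'}|<N$. The sets $H_i$ increase from $H_0=\emptyset$, and $x\in H_i$ exactly when all successors of $x$ lie in $H_{i-1}$. Prescribing these sets therefore imposes independent conditions on the successor sets of the elements.

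For $0=h_0\le\dots\le h_n\le N$, put $\theta_0=0$ and $\theta_i=(1-\alpha_a)^{N-h_{i-1}}$. The probability that $|H_i|=h_i$ for all $i\le n$ is

$$(1-\theta_n)^{N-h_n}\prod_{i=1}^n\binom{N-h_{i-1}}{h_i-h_{i-1}}(\theta_i-\theta_{i-1})^{h_i-h_{i-1}},$$

where $0^0=1$. By symmetry, $p_N(w)$ is the sum of these quantities, weighted by $1-h_{n_0}/N$, over the sequences with $h_{n'}<N$. Each factor involves at most three consecutive $h_i$, so dynamic programming evaluates the sum. All numbers involved have polynomially many bits. □

**Two uncertain roles.** To replace conjunction, we construct a word that accepts only the element $0$ and returns to it. Let $m=N-1\ge1$. For a list of words $V=(v_1,\dots,v_h)$, define

$$\rho=(ab)^m\,aa\,(ba)^m,\qquad W(V)=\rho\rho\,v_1\rho\,v_2\rho\cdots v_h\rho\,(ab)^m.$$

**Lemma 2** *$W(V)$ is alive and $W(V)ab$ is dead if and only if $[ab]$ is acyclic, $[\rho]=\{(0,0)\}$, and $(0,0)\in[v]$ for every $v$ in $V$.*

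*Proof.* We first show that acyclicity of $[ab]$ implies $|[\rho]|\le1$. If $[ab]$ is acyclic then so is $[ba]$, because a cycle of $[ba]$ gives arbitrarily long walks in $[ab]$. An acyclic relation on $N$ elements has at most one walk with $N-1$ steps: such a walk visits every element, and every edge must point forward along it. Hence $[(ab)^m]$ and $[(ba)^m]$ contain at most one pair each, and so does $[\rho]$.

Suppose $W(V)$ is alive and $W(V)ab$ is dead. Apply Lemma 1 to $[ab]$ and the set reached just before the final $(ab)^m$. The resulting walk visits all elements, so $[ab]$ is acyclic. As $\rho\rho$ is alive, the only pair in $[\rho]$ is $(0,0)$. Each $v_i$ stands between two copies of $\rho$, so $(0,0)\in[v_i]$.

Conversely, under the three conditions the last $\rho$ in $W(V)$ leads to $\{0\}$. The word $(ab)^m$ is a prefix of $\rho$, so $W(V)$ is alive. Acyclicity makes $[(ab)^{m+1}]$ empty. □

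*Proof of Theorem 1.* It remains to prove hardness when $a$ and $b$ have assessments $\alpha,\beta\in(0,1)$. Let $G$ be a simple graph on $\{1,\dots,k\}$. Let $C_G(\beta)$ be the probability of obtaining a vertex cover when each vertex is selected independently with probability $\beta$. We compute $C_G(\beta)$ with four inferences.

Choose a prime $N$ with $k+2\le N\le 2k+4$. Let $V$ consist of

1. the word $a^N$;
2. the words $a^x\,b\,a^{N-x}$, for $1\le x\le m$;
3. the words $a^x\,b\,a^{N-x+y}\,b\,a^{N-y-1}$, for the edges $\{x,y\}$ of $G$ with $y<x$.

Let $E$ be the event that the conditions of Lemma 2 hold for $V$ and that $(0,0)\notin[a^{N^2+1}]$. To obtain $\mathbb P(E)$, apply (1) and Lemma 2 to $V$ and to $V$ extended by $a^{N^2+1}$, and subtract. We now describe $E$.

*The role $a$.* The period of the strong component of $0$ in $[a]$ divides $N$, by the first word. Wielandt's theorem states that a strongly connected digraph of period one on $j$ vertices has walks of every length at least $(j-1)^2+1$ between any two vertices (Brualdi and Ryser 1991). The missing walk of length $N^2+1$ therefore excludes period one.

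Since $N$ is prime, the period is $N$. The component thus splits into $N$ nonempty classes, with edges only from each class to the next. So $[a]$ is exactly one cycle through the whole domain. Conversely, every such cycle satisfies both conditions on powers of $a$. The $(N-1)!$ cycles contribute equally to $\mathbb P(E)$, so we take $[a]$ to be $x\mapsto x+1 \bmod N$.

*The role $b$.* The second group of words says that $b$ has loops at $1,\dots,m$. Then $[ab]$ contains the path $0\to1\to\dots\to m$, and it is acyclic exactly when all its edges point forward. Together these conditions say that

$$\{(x,x):1\le x\le m\}\ \subseteq\ [b]\ \subseteq\ \{(x,y):1\le x\le y\le m\}.\tag{2}$$

The condition $[\rho]=\{(0,0)\}$ follows from (2). Indeed, $(ab)^m$ leads from $0$ to $m$, then $aa$ leads to $1$, and $(ba)^m$ leads along $1\to2\to\dots\to m\to0$. By the proof of Lemma 2, $[\rho]$ has no other pair.

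*The graph.* Consider the word for an edge $\{x,y\}$, assuming (2). The prefix $a^xb$ reaches some $z$ with $x\le z\le m$. The next block of $a$'s reaches $z-x+y$, which lies between $y$ and $m$. To finish at $0$, the second $b$ must reach $y+1$. As $b$ never decreases an element, there are two possibilities. Either $z=x$ and the walk uses $b(y,y+1)$, or $z=x+1$ and it uses $b(x,x+1)$. In both cases the other $b$-step is a loop, which is present. The third group therefore says that $\{x\in\{1,\dots,k\}:b(x,x+1)\}$ is a vertex cover.

We conclude that

$$\mathbb P(E)=(N-1)!\;\alpha^N(1-\alpha)^{N^2-N}\;\beta^m(1-\beta)^{N^2-m(m+1)/2}\;C_G(\beta),$$

which determines $C_G(\beta)$.

Finally, replace each vertex of $G$ by $i$ copies and each edge by a complete bipartite graph. The edges of this bipartite graph are covered exactly when all copies of one endpoint are selected, so the new graph has cover probability $C_G(\beta^i)$. The values for $i=1,\dots,k+1$ determine the polynomial $C_G$. Then $2^kC_G(1/2)$ is the number of vertex covers, which is #P-hard to compute (Valiant 1979). □

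Taking $\alpha=\beta=1/2$ gives a purely combinatorial statement.

**Corollary 1** *Given a word $w$ over two letters and $N$ in unary, it is #P-complete under Turing reductions to count the pairs of Boolean $N\times N$ matrices whose product according to $w$ has a nonzero first row.*

## Chains: Domain Size in Binary Notation

The words above are longer than $N$. We now need short words that control exponentially many elements.

**Circuits and views.** Fix $f\in\#\mathsf{EXP}$ and an input. In polynomial time one can produce a succinct description of a circuit whose number of satisfying inputs is the value of $f$. The circuit has $K=2^k$ gates of fan-in at most two, where $k\ge1$. Its description is a small circuit that maps the $k$-bit name of a gate to its type and the names of its inputs. This is the usual reduction to Succinct Circuit SAT (Papadimitriou 1994, Section 20.1). It preserves counts once unused nondeterministic choices are required to be zero and unused names are assigned to constant gates.

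For a gate $j$, let $\nu_1=j$, and let $\nu_2,\nu_3$ name its inputs, with missing inputs replaced by $j$. A *view* consists of a gate $j$ and truth values $\tau_1,\tau_2,\tau_3$ for $\nu_1,\nu_2,\nu_3$. It must give equal values to equal names, respect the operation of $j$, and have $\tau_1=1$ if $j$ is the output gate.

Two views are *compatible* if they agree on every gate that both mention. Each view is compatible with itself, and distinct views of the same gate are incompatible. A *solution* is a set of $K$ pairwise compatible views, necessarily one for each gate. The number of solutions is the value of $f$.

By introducing a variable for each gate of a small checking circuit, we obtain in polynomial time a 3-CNF $\varphi$ whose satisfying assignments correspond one-to-one to views. We include among its variables the $\tau_e$, the bits of the $\nu_e$, and the bits of $j+1\bmod K$.

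For a CNF $\varphi$ and a set $\Psi$ of ordered pairs of literals, let $\Gamma(\varphi,\Psi,M)$ count the sequences $\sigma_1,\dots,\sigma_M$ of satisfying assignments with the following property: for all $x,y$, including $x=y$, some $(\ell,\ell')\in\Psi$ has $\sigma_x\models\ell$ and $\sigma_y\models\ell'$. The next lemma is a form of the known hardness of monadic logic (Lewis 1980; Grove, Halpern, and Koller 1996).

**Lemma 3** *Computing $\Gamma$, with $M$ in binary notation, is #EXP-hard.*

*Proof.* Compatibility of $\sigma$ and $\sigma'$ is the conjunction, over $e,e'\in\{1,2,3\}$, of

$$\nu_e(\sigma)\ne\nu_{e'}(\sigma')\ \ \vee\ \ \tau_e(\sigma)=\tau_{e'}(\sigma').$$

Each conjunct is a disjunction of $2k+2$ terms of the form $\ell(\sigma)\wedge\ell'(\sigma')$. Distributing gives $(2k+2)^9$ terms $\gamma(\sigma)\wedge\gamma'(\sigma')$, where $\gamma$ and $\gamma'$ are conjunctions of literals. Extend $\varphi$ with variables defined to equal these conjunctions, and let $\Psi$ list the resulting pairs.

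Let $\kappa_i$ be the number of sets of $i$ pairwise compatible views, and let $\mathrm{Sur}(M,i)$ count the surjections from an $M$-set to an $i$-set. Then

$$\Gamma(\varphi,\Psi,M)=\sum_{i=1}^M\mathrm{Sur}(M,i)\,\kappa_i.$$

For $M=1,\dots,K$ this is a triangular system with nonzero diagonal. Solving it gives $\kappa_K$, the number of solutions. □

**Two roles.** The next proof cancels unwanted interpretations by giving edges weight $-1$. Cancellation of this kind is used for Skolemization by Van den Broeck, Meert, and Darwiche (2014), and Beame et al. (2015) note that interpolation gives access to negative weights.

**Theorem 2** *When $N$ is given in binary notation and the assessments are part of the input, computing $p_N(w)$ for chains with two roles is #EXP[1]-equivalent.*

*Proof.* We compute $\Gamma(\varphi,\Psi,M)$. First add to $\varphi$ the clause $\ell\vee\neg\ell$ for each of its variables. Number the literals and clauses $1,\dots,m-1$, and call these domain elements *ports*. A unit clause and its literal receive different ports. Put $N=m+1+M$ and $F=\{m+1,\dots,N-1\}$. Write $A=[a]$ and $B=[b]$.

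*Step 1: making $B$ a path.* Let $Z_w(\xi,\zeta)$ be the sum of $\xi^{|A|}\zeta^{|B|}$ over the interpretations in which $w$ is alive. With assessments $\xi/(1+\xi)$ and $\zeta/(1+\zeta)$,

$$Z_w(\xi,\zeta)=\big((1+\xi)(1+\zeta)\big)^{N^2}p_N(w).$$

This polynomial has degree at most $N^2$ in each variable. We can therefore interpolate it from $\xi,\zeta\in\{1,\dots,N^2+1\}$, using assessments with $O(\log N)$ bits.

For a set of words $V=\{v_1,\dots,v_h\}$, take $w=b^mv_1b^m\cdots v_hb^m$. Suppose that $|B|=m$, that $w$ is alive and that $wb$ is dead. By Lemma 1, $B$ is a simple path, and it starts at $0$ because $b^m$ is alive. There are $(N-1)\cdots(N-m)$ such paths, and they contribute equally. Fix $B$ to be $0\to1\to\dots\to m$.

Say that $v$ *passes* if $(m,0)\in[v]$. Since $[b^m]=\{(0,m)\}$, the word $w$ is alive exactly when every word in $V$ passes, and $wb$ is always dead. The coefficient of $\zeta^m$ in $Z_w-Z_{wb}$ thus yields

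$$Y_V(\xi)=\sum_{A:\ \text{every }v\in V\text{ passes}}\xi^{|A|}.$$

For a set $\Phi$ of forbidden words, put $Y=\sum_{V\subseteq\Phi}(-1)^{|V|}Y_{V\cup\{a\}}$. By inclusion-exclusion, $Y$ is the generating polynomial of the relations $A$ that contain $(m,0)$ and for which no word in $\Phi$ passes.

*Step 2: addressing the ports.* Put $ab^ja$ in $\Phi$ for $1\le j<m$. This word passes exactly when $(m,i)$ and $(i+j,0)$ belong to $A$ for some $0\le i\le m-j$. Given $(m,0)\in A$, all these words fail exactly when $A$ has no edge from $m$ to a port and no edge from a port to $0$.

Assume this condition, and let $1\le i\le m$ and $0\le j<m$. The word $ab^i$ leads from $m$ to $i$ and to nothing else. The word $b^{m-j}a$ leads to $0$ from $j$ and from nothing else. Hence

$$ab^i\,a^d\,b^{m-j}a\ \text{ passes}\iff(i,j)\in[a^d].$$

Add such words to $\Phi$ so as to forbid the following $a$-walks:

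1. walks of length one between ports;
2. walks of length two from a port to $0$, or from $m$ to a port;
3. walks of length two from a literal $\ell$ to $\neg\ell$, from $\ell$ to a clause containing $\ell$, or from such a clause to $\ell$;
4. walks of length three from $\ell$ to $\ell'$, for $(\ell,\ell')\in\Psi$.

Since $(m,0)\in A$, the second item excludes edges from a port to $m$ and from $0$ to a port. Thus ports are adjacent only to elements of $F$.

For $x\in F$, let $\mathrm{In}(x)$ be the set of ports with an edge to $x$, and let $\mathrm{Out}(x)$ be the set of ports with an edge from $x$. The relations counted by $Y$ are exactly those that contain $(m,0)$, join ports only to $F$, and satisfy the following for all $x,y\in F$:

- (a) if $\mathrm{In}(x)\neq\emptyset$ then $(x,0)\notin A$, and if $\mathrm{Out}(x)\ne\emptyset$ then $(m,x)\notin A$;
- (b) $\mathrm{In}(x)\times\mathrm{Out}(x)$ contains no pair listed in the third item;
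- (c) if $\mathrm{In}(x)\times\mathrm{Out}(y)$ meets $\Psi$, then $(x,y)\notin A$.

These conditions do not mention $(0,0)$, $(0,m)$, $(m,m)$, or the pairs $(0,x)$ and $(x,m)$ with $x\in F$. Therefore $Y=(1+\xi)^{2M+3}Y^\circ$, where $Y^\circ$ counts the relations that omit all these pairs. Polynomial division gives $Y^\circ$.

*Step 3: cancellation.* We claim that $Y^\circ(-1)=-\Gamma(\varphi,\Psi,M)$. Fix the edges between literals and $F$, and sum $(-1)^{|A|}$ over the remaining edges.

The premise of (c) depends only on the fixed edges. If it fails for some $(x,y)$, that edge can be inserted or deleted freely, and the sum is zero. So assume that $\mathrm{In}(x)\times\mathrm{Out}(y)$ meets $\Psi$ for all $x,y\in F$. Taking $x=y$ shows that every $\mathrm{In}(x)$ and every $\mathrm{Out}(x)$ contains a literal. Condition (a) now simply says that all pairs $(x,0)$ and $(m,x)$ are absent.

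Only edges incident to clauses remain. By (b), an edge from $x$ to a clause $C$ is permitted exactly when $\mathrm{In}(x)$ contains no literal of $C$. An edge from $C$ to $x$ is permitted exactly when $\mathrm{Out}(x)$ contains no literal of $C$. Any permitted edge again makes the sum zero.

In the surviving terms, $\mathrm{In}(x)$ and $\mathrm{Out}(x)$ are therefore sets of literals that meet every clause, including each $\ell\vee\neg\ell$. If $\ell\in\mathrm{In}(x)$, then $\neg\ell\notin\mathrm{Out}(x)$ by (b). Hence $\ell\in\mathrm{Out}(x)$, and so $\neg\ell\notin\mathrm{In}(x)$. It follows that $\mathrm{In}(x)=\mathrm{Out}(x)$ is the set of true literals of a satisfying assignment.

Conversely, each sequence counted by $\Gamma$ gives exactly one surviving relation. That relation consists of $(m,0)$ and two edges for each pair of a variable and an element of $F$, so its size is odd. This proves the claim.

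The set $\Phi$ has polynomially many words, each of polynomial length. The reduction therefore makes exponentially many polynomially long calls and runs in exponential time. Lemma 3 completes the proof. □

**A single inference.** With more roles, one exact probability holds all the information we need. For $w=r_1\cdots r_n$, let $S_i$ be the set reached from $0$ by the first $i$ letters. For each role $r$ in $w$, let $R_r=\bigcup_{i:r_i=r}S_{i-1}$ be the set on which $r$ is read. Call $L=(|R_r|)_r$ the *profile* of the interpretation. Let $P_L$ be the probability that $w$ is dead and the profile is $L$.

**Lemma 4** *Given $w$ and an integer $J\ge1$ in binary, one can choose in polynomial time assessments in $(0,1)$ and a domain size $N>J$, in binary, such that all $P_L$ with entries at most $J$ can be computed from $p_N(w)$ in exponential time.*

*Proof.* Number the roles of $w$ as $1,\dots,g$, and set

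$$s=3(gJ+1),\qquad T=ns,\qquad \delta=\frac1{8T},\qquad q_r=1-\alpha_r=\frac{1+\delta^r}{2}.$$

Put $\lambda_L=\prod_rq_r^{L_r}$ and $\lambda_*=2^{-gJ}$. Call a profile *small* if its entries are at most $T$. The profiles we want are small and satisfy $\lambda_L\ge\lambda_*$.

*Separation.* Let $L\neq L'$ be small, and put $d=L-L'$. Then

$$\ln(\lambda_L/\lambda_{L'})=-\ln2\sum_rd_r+\sum_rd_r\ln(1+\delta^r).$$

The last sum has absolute value at most $2T\delta=1/4$. If $r$ is the first index with $d_r\ne0$, that absolute value is at least $\delta^r/2-2T\delta^{r+1}=\delta^r/4$. Whether or not $\sum_rd_r$ vanishes, we obtain $|\ln(\lambda_L/\lambda_{L'})|\ge\eta$, where $\eta=\delta^g/4$.

*Small profiles.* The *trace* of an interpretation consists of the sets $R_r$ and, for each $r$, the $r$-edges leaving $R_r$. Any interpretation with the same edges leaving those sets has the same $S_i$, by induction on $i$, and hence the same trace. A trace with profile $L$ and $e_r$ edges of role $r$ therefore has probability $\lambda_L^N\prod_r(\alpha_r/q_r)^{e_r}$.

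If $w$ is dead, every edge of the trace ends in $\bigcup_rR_r$. For a small profile this gives $e_r\le gT^2$. It also shows that there are at most $H=(N+1)^{gT}2^{g^2T^2}$ traces with $w$ dead and a small profile. Moreover, $\alpha_r/q_r$ is smaller than one and can be written with denominator $(8T)^r+1$. Thus $P_L=c_L\lambda_L^N$, where the $c_L$ for small $L$ sum to at most $H$ and are nonnegative integer multiples of $1/D$, with

$$D=\prod_r\big((8T)^r+1\big)^{gT^2}.$$

*Other profiles.* Assume $N\ge 8T$. If $w$ is dead and the profile is not small, then some $|S_i|$ exceeds $s$. For the last such $i$ we have $|S_{i+1}|\le s$. So there are sets $X,X'$ of size $s$ and a role with no edge from $X$ to the complement of $X'$. Since $q_r^s\le(3/4)^s\le\lambda_*/2$, a union bound gives

$$1-p_N(w)=\sum_{L\text{ small}}c_L\lambda_L^N+\varepsilon,\qquad 0\le\varepsilon\le gN^{2s}(\lambda_*/2)^{N-s}.$$

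*Recovery.* Process the small profiles with $\lambda_L\ge\lambda_*$ in decreasing order of $\lambda_L$. At each stage, subtract from $1-p_N(w)$ the terms already found, and divide by $\lambda_L^N$. The result differs from $c_L$ by at most

$$He^{-\eta N}+gN^{2s}(2/\lambda_*)^s\,2^{-N}.$$

Because $g,s\le T$, the logarithms of $D$, $H$ and $gN^{2s}(2/\lambda_*)^s$ are $O(T^5\log N)$. Also $1/\eta=4(8T)^g$. Take $N=(8T)^{cg}$ for a sufficiently large absolute integer constant $c$. The error is then below $1/(2D)$, so rounding recovers $c_L$ exactly. The assessments and $N$ have polynomially many bits, and the recovery takes exponential time. □

Lemma 4 lets us measure sets. We use it to force each gate name to occur exactly once, much as Tobies (2000) uses cardinality restrictions to force a grid.

**Theorem 3** *When $N$ is given in binary notation and the roles and assessments are part of the input, every #EXP function can be computed in exponential time from one value $p_N(w)$. The chain, its assessments and $N$ are constructed in polynomial time.*

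*Proof.* Take the 3-CNF $\varphi$ that describes views. For $e\in\{1,2,3\}$ we define a *source* and a *target* string of variables. For $e=1$ they are $\nu_1$ and $\nu_1+1\bmod K$. For $e=2,3$ they are $(\nu_1,\tau_1)$ and $(\nu_e,\tau_e)$. A *link* is a triple $(\ell,e,\ell')$ in which $\ell$ and $\ell'$ are literals of the same sign on corresponding bits of the source and the target for $e$.

Introduce roles $t,u_1,u_2,u_3$, and a role $t_\ell$ for each literal. Let $\mathcal V$ consist of the empty word, these roles, and the words $t_\ell u_e$ for the links $(\ell,e,\ell')$. Write $S(v)$ for the set reached from $0$ by $v$. For $U\subseteq\mathcal V$ with $|U|\le3$, put $\mu_U=|\bigcup_{v\in U}S(v)|$.

*Measuring the sets.* Introduce a role $o$, and a role $z_U$ for each such $U$. With products denoting concatenation, let

$$w=o\,o\,\Big(\prod_{U\ne\emptyset}\ \prod_{v\in U}v\,z_U\,o\Big)\,z_\emptyset.$$

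Apply Lemma 4 with $J=|\mathcal V|(K+1)$.

Consider the event that $w$ is dead and $|R_o|=|R_{z_\emptyset}|=1$. In this event every set preceding an $o$ is $\{0\}$. The event therefore holds exactly when $o$ maps $\{0\}$ onto $\{0\}$, each $z_U$ maps each $S(v)$ with $v\in U$ onto $\{0\}$, and $0$ has no $z_\emptyset$-successor. In that case $|R_{z_U}|=\mu_U$ for nonempty $U$. Conditionally on the sets $S(v)$, the event has probability

$$\alpha_o\,q_o^{N-1}\,q_{z_\emptyset}^N\prod_{U\neq\emptyset}\Big(q_{z_U}^{(N-1)\mu_U}\sum_{U'\subseteq U}(-1)^{|U'|}q_{z_U}^{\mu_{U'}}\Big).\tag{3}$$

This depends only on $\mu$, and it is positive when all $S(v)$ are nonempty.

Suppose $1\le\mu_U\le K+1$ for all nonempty $U$. Then, in the event above, all entries of the profile are at most $J$. Sum the corresponding $P_L$. If the sum is zero, the vector $\mu$ has probability zero. Otherwise, division by (3) gives its probability.

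*Counting solutions.* Write $X=S(t)$ and $X_\ell=S(t_\ell)$, and consider these conditions:

- (i) $|X|=K+1$, and $X_\ell\cup X_{\neg\ell}=X$ and $X_\ell\cap X_{\neg\ell}=\{0\}$ for every literal $\ell$;
- (ii) $|\bigcup_{\ell\in C}X_\ell|=K+1$ for every clause $C$;
- (iii) $S(u_e)=\{0\}$ for every $e$, and $S(t_\ell u_e)=X_{\ell'}$ for every link $(\ell,e,\ell')$.

The vector $\mu$ determines whether they hold, because sizes of unions determine inclusions and sizes of intersections, and the empty word reaches $\{0\}$. The conditions also imply $1\le\mu_U\le K+1$ for nonempty $U$.

Conditions (i) and (ii) say that each of the $K$ elements of $X\setminus\{0\}$ carries a view. Given this, (iii) says the following for each $e$:

- the only $u_e$-successor of $0$ is $0$, and $u_e$-edges from $X$ stay in $X$;
- every $y\in X\setminus\{0\}$ has a $u_e$-predecessor in $X\setminus\{0\}$;
- the source string of each such predecessor equals the target string of $y$.

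For $e=1$, it follows that the gate names carried by $X\setminus\{0\}$ are closed under adding one modulo $K$. Every gate therefore occurs exactly once, and all these predecessors are unique. For $e=2,3$, it follows that each view agrees with the views of its input gates. So the views form a solution.

Conversely, place the views of any solution on $K$ distinct nonzero elements. This determines $X$ and the $X_\ell$. Condition (iii) then requires $K+1$ particular $u_e$-edges, leaves the $K$ edges from $X\setminus\{0\}$ to $0$ unconstrained, and forbids all other $u_e$-edges leaving $X$. The vector $\mu$ depends only on the solution. Hence, for each $\mu$ satisfying (i)–(iii), the probability of $\mu$ is the number of solutions with that vector multiplied by

$$(N-1)\cdots(N-K)\ \prod_{r\in\{t\}\cup\{t_\ell\}_\ell}\alpha_r^{\mu_{\{r\}}}q_r^{N-\mu_{\{r\}}}\ \prod_{e=1}^3\alpha_{u_e}^{K+1}q_{u_e}^{(K+1)N-2K-1}.$$

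Divide by this known positive number, and sum over the exponentially many such $\mu$. The result is the number of solutions, which is the value of $f$. □

**Discussion.** The table collects the results for chains without evidence. The entries #P[1] and #EXP[1] stand for equivalence as defined above.

| Roles | Assessments | Unary $N$ | Binary $N$ |
|---|---|---|---|
| at most one uncertain | fixed or input | FP | exponential time |
| two uncertain | fixed | #P[1] | hardness not settled here |
| two | input | #P[1] | #EXP[1] |
| unbounded number | input | #P[1] | #EXP[1], hard with one call |

Theorem 2 also limits lifted inference. A chain can be written with two logical variables, so each fixed chain admits inference in time polynomial in $N$ (Van den Broeck, Meert, and Darwiche 2014). If no role is repeated, the sizes $|S_i|$ form a Markov chain with binomial transitions, and inference is polynomial in both $N$ and the size of the network. Repetition of roles changes this sharply.

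**Corollary 2** *Unless every #EXP function is computable in exponential time (which would imply* EXP = NEXP*), there is no constant $c$ such that exact inference in two-role chains of size $z$, assessments included, takes time $(2N)^{O(z^c)}$.*

*Proof.* For binary $N$, such a running time is exponential in the input length. Apply Theorem 2. □

## Conclusion

Removing negation and negative evidence makes conjunctive propositional networks tractable. We have shown that this does not carry over to languages that can nest existential restrictions on two uncertain roles, even after conjunction of concepts and all evidence are removed. With assessments as input, and under the reductions defined above, exact inference in two-role chains already reaches the counting classes that Cozman and Mauá found for $\mathcal{ALC}$, in both notations for the domain size.

Our lower bounds concern exact values. They do not address approximation or, for binary $N$, comparison with a polynomially long threshold. The proofs for binary $N$ also choose the assessments. Whether two roles of probability $1/2$ suffice for #EXP-hardness, as they do for #P-hardness, remains open.
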